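\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\E{\mathbb E}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\CAT}{\textup{CAT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Vicinal mappings and superreflexivity]
{Fixed points of vicinal mappings under renorming and a characterization of superreflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Vicinal mappings come from convex optimization in $\CAT(1)$ spaces, but their definition uses only a metric. We prove that a real Banach space $E$ is superreflexive if and only if, for every equivalent norm on $L^2([0,1];E)$, every vicinal self-mapping of a nonempty weakly compact convex set of diameter less than $\pi/2$ has a fixed point. The equivalence remains true when $L^2([0,1];E)$ is replaced by the class of all spaces finitely representable in $E$. It also holds for spherically nonspreading and for metrically nonspreading mappings. The counterexamples are uniformly continuous and are built from the positive part of a Hilbert sphere. For each $q>2$, there is one in a reflexive space of type $2$ and cotype $q$.
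\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we determine which local and isomorphic conditions on a Banach space can replace the curvature bound in the fixed point theorem for vicinal mappings. Superreflexivity is such a condition, and our main result says that no weaker one is.

Let $X$ be a metric space with $\Diam(X)<\pi/2$ and $T$ a mapping of $X$ into itself. Put $C_x=\cos d(Tx,x)$ and $w_x=C_x^2/(1+C_x^2)$. Kohsaka~\cite{Kohsaka} called $T$ vicinal if
\begin{align}\label{eq:vicinal}
 (w_x+w_y)\cos d(Tx,Ty)\geq w_x\cos d(Tx,y)+w_y\cos d(Ty,x)
\end{align}
for all $x,y\in X$, and firmly vicinal if this holds with $w_xC_y+w_yC_x$ in place of $w_x+w_y$. The resolvents of convex functions defined by Kimura and Kohsaka~\cite{KK} are firmly vicinal. By~\cite[Corollary~4.3]{Kohsaka}, a vicinal mapping has a fixed point whenever $X$ is a complete $\CAT(1)$ space. The spherically nonspreading mappings of~\cite{KK} and the metrically nonspreading mappings of~\cite{Kohsaka2} are defined by similar inequalities. All these notions make sense in metric spaces, and so one may ask how much geometry their fixed point theory needs.

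In Banach spaces, several sufficient conditions are known for related classes. Bogin~\cite{Bogin} and Bae~\cite{Bae} treated generalized nonexpansive mappings under normal structure and asymptotic normal structure, respectively; see also Smyth~\cite{Smyth}. The theorem of Aoyama and Kohsaka~\cite{AK} covers metrically nonspreading mappings in uniformly convex spaces. Betiuk-Pilarska and Wi\'snicki~\cite{BW} treated mappings with Suzuki's condition (C) in uniformly nonsquare spaces. Each of these geometric conditions can be destroyed by passing to an equivalent norm.

For nonexpansive mappings, Alspach~\cite{Alspach} found a weakly compact convex subset of $L^1$ without the fixed point property. Recently, it was shown in~\cite{OpenAI} that no such set exists in a reflexive space. In the converse direction, van Dulst and Pach~\cite{DP} proved that $E$ is superreflexive if every space finitely representable in $E$ has the fixed point property for nonexpansive mappings. Their hypothesis concerns all bounded closed convex sets, and not only the weakly compact ones.

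Let us say that a Banach space has the \emph{stable weak fixed point property} for vicinal mappings if, for each equivalent norm, every vicinal self-mapping of a nonempty weakly compact convex set of diameter less than $\pi/2$ has a fixed point. We prove in Theorem~\ref{thm:main} that the following are equivalent for every real Banach space $E$:
\begin{enumerate}
 \item[(i)] $E$ is superreflexive;
 \item[(ii)] $L^2([0,1];E)$ has this property;
 \item[(iii)] every Banach space finitely representable in $E$ has this property.
\end{enumerate}
The same is true for the two nonspreading classes. In particular, for each $q>2$, the fixed point theorem fails in some reflexive space of type $2$ and cotype $q$, even for a uniformly continuous mapping. Firmly vicinal mappings behave differently: they have fixed points on the sets above in every Banach space.

Most of the work lies in producing a counterexample from an \emph{arbitrary} space which is not superreflexive. Such a space need not contain the spaces $\ell^1_n$ uniformly, and so Alspach's example is not available. We use positive curvature instead. The positive part $P$ of the unit sphere of $\ell^2$ is a $\CAT(1)$ space whose diameter and radius both equal $\pi/2$. The first equality makes its distance functions convex, while the second leaves room for resolvents without fixed points. We place $P$ in a Banach space so that its distance functions become affine. A barycenter then extends such a resolvent to the closed convex hull. To find this copy of $P$, we split the singular part of the spherical distance into one dimensional pieces by Gaussian projections, and we represent those pieces with James's finite sequences.

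The plan of the paper is the following. Section~\ref{sec:pre} collects known facts. In Section~\ref{sec:gauge}, we bring the three classes of mappings under one inequality and construct the resolvents on $P$. Section~\ref{sec:exist} contains the existence theorems. In Section~\ref{sec:model}, we show that a suitable copy of $P$ yields a mapping without fixed points; see Theorem~\ref{thm:transfer}. In Section~\ref{sec:main}, we construct such copies and deduce the characterization; see Theorems~\ref{thm:bochner},~\ref{thm:fr}, and~\ref{thm:main}.

\section{Preliminaries}\label{sec:pre}

All Banach spaces are real, and $\N=\{1,2,\dots\}$. We write $\Omega$ for $[0,1]$ with the Lebesgue measure, $\E$ for the integral over $\Omega$, and $L^p(E)$ for the Bochner space $L^p(\Omega;E)$.

A Banach space $Y$ is finitely representable in $E$ if every finite dimensional subspace of $Y$ is $(1+\varepsilon)$-isomorphic to a subspace of $E$ for every $\varepsilon>0$. This relation is transitive, and every ultrapower of $E$ is finitely representable in $E$. The space $E$ is superreflexive if every space finitely representable in it is reflexive. We refer to~\cite{Pisier} for these notions and for type and cotype. If $E$ has cotype $q<\infty$, then there is a constant $c$ such that
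\begin{align}\label{eq:cotype}
 \Bigl(\sum_{i}\norm{y_i}^q\Bigr)^{1/q}\leq c\max_{\pm}\Bigl\lVert\sum_i\pm y_i\Bigr\rVert
\end{align}
for every finite sequence in every space finitely representable in $E$.

We rely on three classical results.

\begin{lemma}[Day, Enflo, and James; see~\cite{Day,Enflo,James} and {\cite[Chapter~11]{Pisier}}]\label{lem:james}
Let $E$ be a Banach space.
\begin{enumerate}
 \item[(i)] If $E$ is superreflexive, then it has an equivalent uniformly convex norm. Moreover, $E^*$, $L^2(E)$, and all spaces isomorphic to or finitely representable in $E$ are superreflexive.
 \item[(ii)] If $E$ is not superreflexive and $n\in\N$, then there are $e_1,\dots,e_n$ in the unit ball of $E$ and $e_1^*,\dots,e_n^*$ in the unit ball of $E^*$ such that $e_i^*(e_j)=1/2$ for $i\leq j$ and $e_i^*(e_j)=0$ for $i>j$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Maurey and Pisier~\cite{MP}]\label{lem:MP}
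If a Banach space $E$ has no finite cotype, then every Banach space is finitely representable in $E$.
\end{lemma}

\begin{lemma}[Brunel and Sucheston~\cite{BS1,BS2}; see also {\cite[Section~2]{OR}}]\label{lem:BS}
If a Banach space $E$ is not superreflexive, then there is a norm on the finitely supported real sequences whose completion $Z$ is finitely representable in $E$ and which has the following properties.
\begin{enumerate}
 \item[(i)] Inserting or deleting zero terms does not change the norm.
 \item[(ii)] Replacing two consecutive terms by their sum does not increase the norm.
\end{enumerate}
\end{lemma}

The norm of a Hilbert space is written $\abs{\,\cdot\,}$. The space $\ell^2$ is ordered coordinatewise, and $\abs{x}_\infty=\sup_k\abs{x_k}$. We equip
\begin{align*}
 P=\{x\in\ell^2: x\geq 0,\ \abs{x}=1\}
\end{align*}
with the metric $d(x,y)=\arccos\ip{x}{y}$. Then $\Diam(P)=\pi/2$ and $\abs{x-y}\leq d(x,y)\leq 2\abs{x-y}$. For $u,x\in P$ and $\theta=d(u,x)$, we put
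\begin{align*}
 \log_u x=\frac{\theta}{\sin\theta}\bigl(x-(\cos\theta)u\bigr),
\end{align*}
where $\theta/\sin\theta$ is read as $1$ if $\theta=0$. This vector is orthogonal to $u$ and has length $\theta$. The next lemma expresses the well known convexity of the spherical distance up to $\pi/2$.

\begin{lemma}\label{lem:subgradient}
If $u,x,z\in P$ and $z\neq u$, then
\begin{align*}
 d(x,z)\geq d(u,z)-\frac{\ip{\log_u x}{z}}{\sin d(u,z)}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $\theta=d(u,x)>0$. Put $e=\theta^{-1}\log_u x$ and $h(t)=\ip{(\cos t)u+(\sin t)e}{z}$. On $[0,\theta]$, we have $h\geq0$, $h''=-h$, and $h^2+(h')^2\leq1$. Hence
\begin{align*}
 \bigl(\arccos(ah)\bigr)''=\frac{ah\bigl(1-a^2h^2-a^2(h')^2\bigr)}{(1-a^2h^2)^{3/2}}\geq0
\end{align*}
for $0<a<1$. Letting $a\to1$, we see that $\arccos h$ is convex on $[0,\theta]$. Its right derivative at $0$ is $-\ip{e}{z}/\sin d(u,z)$, and the inequality follows.
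\end{proof}

\section{Vicinal mappings with respect to a gauge}\label{sec:gauge}

A \emph{gauge} is a pair $(\rho,w)$, where $\rho\colon[0,\pi/2)\to[0,\infty)$ is convex and strictly increasing with $\rho(0)=0$, and $w\colon[0,\pi^2/4)\to(0,\infty)$ is locally Lipschitz. Let $X$ be a metric space with $\Diam(X)<\pi/2$ and $T$ a mapping of $X$ into itself. Put
\begin{align*}
 r(x)=d(Tx,x)\quad\textrm{and}\quad w_x=w\bigl(r(x)^2\bigr).
\end{align*}
We call $T$ \emph{$(\rho,w)$-vicinal} if
\begin{align}\label{eq:gauge}
 (w_x+w_y)\rho\bigl(d(Tx,Ty)\bigr)\leq w_x\rho\bigl(d(Tx,y)\bigr)+w_y\rho\bigl(d(Ty,x)\bigr)
\end{align}
for all $x,y\in X$. Multiplying $w$ by a positive constant does not change this class. We obtain
\begin{itemize}
 \item the vicinal mappings for $\rho(t)=1-\cos t$ and $w(t^2)=\cos^2t/(1+\cos^2t)$;
 \item the spherically nonspreading mappings for $\rho(t)=-\log\cos t$ and $w=1$;
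 \item the metrically nonspreading mappings for $\rho(t)=t^2$ and $w=1$.
\end{itemize}
General weights in~\eqref{eq:vicinal} were considered by Kajimura and Kimura~\cite{KajK}.

The first lemma needs no geometry. For constant weights, its part~(iii) is a uniform version of a lemma of Suzuki~\cite{Suzuki}; see~\cite[Lemma~2.5]{Kohsaka2} and also~\cite{Bae}.

\begin{lemma}\label{lem:basic}
Let $X$ be a metric space with $D=\Diam(X)<\pi/2$ and $T$ a $(\rho,w)$-vicinal mapping of $X$ into itself.
\begin{enumerate}
 \item[(i)] $d(Tx,Ty)\leq\max\{d(Tx,y),d(Ty,x)\}$ for all $x,y\in X$.
 \item[(ii)] There is $c>0$ such that $\rho(d(Tx,z))\leq\rho(d(x,z))+c\,r(z)$ for all $x,z\in X$.
 \item[(iii)] For each $\varepsilon>0$, there is $N\in\N$ such that $\min_{0\leq n<N}r(T^nx)\leq\varepsilon$ for all $x\in X$.
 \item[(iv)] For each $\varepsilon>0$, there is $\delta>0$ with the following property. For every $x\in X$, there is $y\in X$ such that $r(y)\leq\varepsilon$ and $d(y,z)\leq d(x,z)+\varepsilon$ whenever $r(z)\leq\delta$.
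\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $0<w_0\leq w\leq1$ on $[0,D^2]$. Part~(i) is immediate from~\eqref{eq:gauge}. If $c_0$ is a Lipschitz constant of $\rho$ on $[0,D]$, then~\eqref{eq:gauge} gives
\begin{align*}
 w_z\rho\bigl(d(Tx,Tz)\bigr)\leq w_z\rho\bigl(d(Tz,x)\bigr)+c_0r(z).
\end{align*}
Thus~(ii) holds with $c=c_0(2+1/w_0)$.

We turn to~(iii). Let $0<\varepsilon<\pi/2$, put $x_n=T^nx$, and suppose that $r(x_n)>\varepsilon$ for $0\leq n<N$. We bound $N$ independently of $x$. Put
\begin{align*}
 a(i,j)=\rho\bigl(d(x_i,x_j)\bigr),\quad u_k=w_{x_{k-1}},\quad t_k=u_1+\dots+u_k,\quad t_0=0.
\end{align*}
For the points $x_{i-1}$ and $x_{j-1}$, the inequality~\eqref{eq:gauge} reads
\begin{align*}
 u_i\bigl(a(i,j)-a(i,j-1)\bigr)+u_j\bigl(a(i,j)-a(i-1,j)\bigr)\leq0.
\end{align*}
Let $1\leq p<q\leq N$. Summing over $p<i<j\leq q$ and telescoping, we get
\begin{align}\label{eq:triangle}
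 \rho(\varepsilon)(t_q-t_p)\leq\sum_{k=p+1}^{q}u_ka(k-1,k)\leq\sum_{k=p+1}^{q}u_k\bigl(a(p,k)-a(k,q)\bigr).
\end{align}
Fix $L>1$. We multiply~\eqref{eq:triangle} by $u_pu_q$ and sum over all $1\leq p<q\leq N$ with $t_q-t_p\leq L$.

On the left, if $t_p\leq t_N-L$, then $\sum_qu_q(t_q-t_p)\geq\int_0^{L-1}t\,dt$. The sum of $u_p$ over these $p$ is at least $t_N-L-1$.

On the right, we obtain $\sum u_iu_ka(i,k)(\alpha_{ik}-\beta_{ik})$, where the sum runs over $1\leq i<k\leq N$ with $l=L-(t_k-t_i)\geq0$, and
\begin{align*}
 \alpha_{ik}=\sum_{k\leq q\leq N,\ t_q\leq t_k+l}u_q,\qquad
 \beta_{ik}=\sum_{1\leq p<i,\ t_p\geq t_i-l}u_p.
\end{align*}
We always have $\alpha_{ik}\leq l+1$, and we have $\beta_{ik}\geq l-1$ if $t_i>L$. For fixed $i$, the relevant $u_k$ add up to at most $L$. The $u_i$ with $t_i\leq L$ also add up to at most $L$. Consequently,
\begin{align*}
 \rho(\varepsilon)\frac{(L-1)^2}{2}(t_N-L-1)\leq\rho(D)L\bigl(2t_N+L(L+1)\bigr).
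\end{align*}
Choose $L$ with $\rho(\varepsilon)(L-1)^2>4\rho(D)L$. Then $t_N$ is bounded independently of $x$. Since $t_N\geq Nw_0$, this proves~(iii).

For~(iv), take $y=T^nx$ with $n<N$ as in~(iii). By~(ii), we have $\rho(d(y,z))\leq\rho(d(x,z))+Nc\,r(z)$. It remains to note that $\rho^{-1}$ is uniformly continuous on $[0,\rho(D)]$.
\end{proof}

We next construct mappings of $P$ without fixed points. They are the normalized resolvents of a skew-symmetric operator constrained to the positive cone.

\begin{lemma}\label{lem:resolvent}
There are mappings $J_s\colon P\to P$ for $0<s\leq1/4$ such that $\theta=d(J_sx,x)$ always satisfies $0<\theta\leq\arctan(1/2)$, and such that the following hold for $k_s(x)=(\tan\theta)/\theta$ and $\lambda_s(x)=s/k_s(x)$.
\begin{enumerate}
 \item[(i)] $1\leq k_s(x)\leq2$, and both $J_sx$ and $k_s(x)$ are Lipschitz in $(s,x)$.
 \item[(ii)] $\abs{J_sx}_\infty^2\leq4d(J_sx,x)/\lambda_s(x)$.
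 \item[(iii)] If $\lambda=\lambda_s(x)$ and $\mu=\lambda_t(y)$, then
 \begin{align*}
  (\lambda+\mu)d(J_sx,J_ty)\leq\lambda\,d(J_sx,y)+\mu\,d(J_ty,x).
 \end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Define $A\colon\ell^2\to\ell^2$ by $(Av)_k=v_{k+1}-v_{k-1}$, where $v_0=0$. Then $A^*=-A$ and $\norm{A}\leq2$. By the contraction principle, the equation
\begin{align}\label{eq:complementarity}
 v=(x-sAv)^+
\end{align}
has a unique solution, and this solution is not zero. The vector $v-x+sAv$ is nonnegative and orthogonal to $v$. Hence $\abs{v}^2=\ip{x}{v}$. Put $J_sx=u=v/\abs{v}$. Then $\abs{v}=\cos\theta$ and
\begin{align}\label{eq:order}
 x-(\cos\theta)u\leq s(\cos\theta)Au.
\end{align}
If $\theta=0$, then $Au\geq0$, so that $u_{k+2}\geq u_k\geq0$ for all $k$. This is impossible for a unit vector of $\ell^2$. Thus $\theta>0$. Taking the inner product of~\eqref{eq:order} with $x$ and using $\ip{Au}{u}=0$, we get $\sin^2\theta\leq2s\cos\theta\sin\theta$. Hence $\tan\theta\leq1/2$. In particular, $\abs{v}\geq1/2$ and $1\leq k_s(x)\leq2$.

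If $v'$ solves~\eqref{eq:complementarity} for $(s',x')$, then $\abs{v-v'}\leq2\abs{x-x'}+4\abs{s-s'}$. This gives~(i).

With $\lambda=\lambda_s(x)$, we can rewrite~\eqref{eq:order} as
\begin{align}\label{eq:log}
 \log_ux\leq\lambda Au.
\end{align}
Put $\tau=\theta/\lambda$. By~\eqref{eq:log} and the Cauchy--Schwarz inequality, $u_{k+2j}\geq u_k-\tau\sqrt{j}$ for all $j\geq0$. Hence at least $u_k^2/(4\tau^2)$ coordinates of $u$ are not less than $u_k/2$. It follows that $u_k^4\leq16\tau^2$, which is~(ii).

Finally, put $u'=J_ty$. We may assume that $u'\neq u$. Lemma~\ref{lem:subgradient} and~\eqref{eq:log} yield
\begin{align*}
 \frac{d(x,u')-d(u,u')}{\lambda}+\frac{d(y,u)-d(u,u')}{\mu}
 \geq-\frac{\ip{Au}{u'}+\ip{Au'}{u}}{\sin d(u,u')}=0.
\end{align*}
This is~(iii).
\end{proof}

\section{Existence of fixed points}\label{sec:exist}

In this section, we prove the direct implication of the characterization. The first half of the proof adapts the minimal set arguments of Kirk~\cite{Kirk}, Goebel~\cite{Goebel}, and Karlovitz~\cite{Karlovitz}. The second half uses Maurey's idea~\cite{Maurey} of placing an approximate fixed point between two given ones. See~\cite{DRT} for an earlier use of the geometry of the dual space in this setting.

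\begin{theorem}\label{thm:super}
Let $(\rho,w)$ be a gauge and $K$ a nonempty closed convex subset of a superreflexive Banach space $X$ with $\Diam(K)<\pi/2$. Then every $(\rho,w)$-vicinal mapping $T$ of $K$ into itself has a fixed point.
\end{theorem}

\begin{proof}
Since $K$ is weakly compact, we may assume that it is minimal among the nonempty closed convex $T$-invariant sets. Suppose that $D=\Diam(K)>0$. By Lemma~\ref{lem:basic}~(iii), there is a weakly convergent sequence $\{v_j\}$ in $K$ with $r(v_j)\to0$. After a translation, its limit is $0\in K$.

We first claim that $\norm{z_n}\to D$ whenever $r(z_n)\to0$. Otherwise, we may assume that $\norm{z_n}\leq D'<D$ for all $n$. The set
\begin{align*}
 \Bigl\{x\in K:\limsup_{n\to\infty}\norm{x-z_n}\leq D'\Bigr\}
\end{align*}
is closed and convex, contains $0$, and is invariant by Lemma~\ref{lem:basic}~(ii). Hence it equals $K$. Every weak cluster point of $\{z_n\}$ therefore lies in the closed convex set
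\begin{align*}
 K_0=\{p\in K:\norm{p-x}\leq D'\textrm{ for all }x\in K\}.
\end{align*}
If $p\in K_0$, then $\{x\in K:\norm{Tp-x}\leq D'\}$ contains $Tp$ and is invariant by Lemma~\ref{lem:basic}~(i). So it equals $K$, which means that $Tp\in K_0$. Thus $K_0=K$, contrary to $D'<D$. The claim follows.

By Lemma~\ref{lem:james}, there are $c\in(0,1)$ and a uniformly convex norm $\norm{\,\cdot\,}_0$ on $X^*$ with $c\norm{g}\leq\norm{g}_0\leq\norm{g}$. Hence there is $\vartheta\in(0,1)$ such that
\begin{align}\label{eq:uc}
 \norm{g}_0,\norm{g'}_0\leq M\leq1\ \textrm{and}\ \norm{g-g'}\geq\frac12
 \quad\textrm{imply}\quad\norm{\frac{g+g'}{2}}_0\leq\vartheta M.
\end{align}
Call $M\in(0,1]$ \emph{good} if, for each $\eta>0$, there is $\delta_0>0$ such that every $z\in K$ with $r(z)\leq\delta_0$ admits $g\in X^*$ with
\begin{align}\label{eq:good}
 \norm{g}\leq1,\quad\norm{g}_0\leq M,\quad\textrm{and}\quad g(z)\geq(1-\eta)D.
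\end{align}
The claim shows that $1$ is good. Taking $\eta=1/2$, we see that every good number is at least $c/2$. We reach a contradiction by showing that $\vartheta M$ is good whenever $M$ is.

Let $M$ be good, let $0<\eta<1/9$, and take $\delta_0$ as above. Let $\delta\leq\delta_0$ be given by Lemma~\ref{lem:basic}~(iv) for $\varepsilon=\min\{\delta_0,\eta D\}$. Suppose that $r(z)\leq\delta$, and take $g$ as in~\eqref{eq:good}. Choose $j$ with $r(v_j)\leq\delta$ and $g(v_j)\leq\eta D$. Applying Lemma~\ref{lem:basic}~(iv) to $(1-9\eta)z+9\eta v_j$, we find $y\in K$ with
\begin{align*}
 r(y)\leq\delta_0,\quad\norm{y-z}\leq10\eta D,\quad\textrm{and}\quad\norm{y-v_j}\leq(1-8\eta)D.
\end{align*}
Let $g'$ satisfy~\eqref{eq:good} for $y$. Since $g(y)\leq(1-7\eta)D$ and $g'(z)\leq D$, we have
\begin{align*}
 g(z-y)\geq6\eta D\quad\textrm{and}\quad g'(z-y)\leq\eta D.
\end{align*}
Thus $\norm{g-g'}\geq1/2$. We also have $g'(z)\geq(1-11\eta)D$. By~\eqref{eq:uc}, the functional $h=(g+g')/2$ satisfies $\norm{h}\leq1$, $\norm{h}_0\leq\vartheta M$, and $h(z)\geq(1-6\eta)D$. Hence $\vartheta M$ is good. This contradiction shows that $K$ is a single point.
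\end{proof}

For firmly vicinal mappings, weak compactness is enough.

\begin{theorem}\label{thm:firm}
Let $K$ be a nonempty weakly compact convex subset of a Banach space with $\Diam(K)<\pi/2$. Then every firmly vicinal mapping $T$ of $K$ into itself has a fixed point.
\end{theorem}

\begin{proof}
Since $T$ is vicinal, Lemma~\ref{lem:basic} provides $\{z_n\}$ with $r(z_n)\to0$. Let $h(x)$ be the limit of $\norm{x-z_n}$ along a fixed free ultrafilter. This function is convex and continuous, and so it has a minimizer $p\in K$. Passing to the limit in the defining inequality for $p$ and $z_n$, we get
\begin{align*}
 \Bigl(w_p+\frac{C_p}{2}\Bigr)\cos h(Tp)\geq w_p\cos h(Tp)+\frac12\cos h(p).
\end{align*}
Hence $C_p\cos h(Tp)\geq\cos h(p)\geq\cos h(Tp)>0$. Thus $C_p=1$, that is, $Tp=p$.
\end{proof}

\section{Spherical models and mappings without fixed points}\label{sec:model}

Let $X$ be a Banach space, $\Psi$ a mapping of $P$ into $X$, and $K$ the closed convex hull of $\Psi(P)$. We call $\Psi$ a \emph{spherical model} in $X$ if there is $C\geq1$ such that the following hold for all $x,y,z\in P$ and $f\in K$.
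\begin{enumerate}
 \item[(M1)] $G_z(\Psi x)=\arcsin\ip{x}{z}$ for some bounded family $\{G_z\}_{z\in P}$ in $X^*$.
 \item[(M2)] For each $m\in\N$, $G_{m,z}(\Psi x)=\ip{x}{z}^m$ for some bounded family $\{G_{m,z}\}_{z\in P}$ in $X^*$.
 \item[(M3)] $\norm{\Psi x-\Psi y}\leq C\bigl(d(x,y)+\abs{x}_\infty^2+\abs{y}_\infty^2\bigr)$.
 \item[(M4)] $\bigl\lvert\norm{\Psi x-f}^2-\norm{\Psi y-f}^2\bigr\rvert\leq Cd(x,y)$.
 \item[(M5)] $K$ is weakly compact.
\end{enumerate}
Since $\arcsin\ip{x}{z}=\pi/2-d(x,z)$, the condition (M1) makes the distance functions of $P$ affine, as in the Kuratowski embedding. Taking $f=\Psi y$ in (M4), we see that $\Psi$ is uniformly continuous. By the Hahn--Banach theorem, a spherical model in a closed subspace of $X$ is also one in $X$.

We first retract $K$ onto $\Psi(P)$ by a regularized form of Karcher's center of mass~\cite{Karcher}.

\begin{lemma}\label{lem:retraction}
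For every spherical model, there is a uniformly continuous mapping $R\colon K\to P$ such that
\begin{align}\label{eq:retraction}
 d(Rf,z)\leq G_z(\Psi z-f)
\end{align}
for all $f\in K$ and $z\in P$.
\end{lemma}

\begin{proof}
It suffices to define $R$ on the convex hull of $\Psi(P)$ and to extend it by uniform continuity. Put $B=\{y\in\ell^2:y\geq0,\ \abs{y}\leq1\}$ and $h(t)=(\arccos t)^2/2$. Since $h'(\cos\theta)=-\theta/\sin\theta$, the function $h$ is convex and continuously differentiable on $[0,1]$. For a finite convex combination $f=\sum_ip_i\Psi x_i$ with $x_i\in P$, put
\begin{align*}
 \Phi(y)=\sum_ip_ih(\ip{x_i}{y})+\frac14\abs{y}^2\quad(y\in B).
\end{align*}
This function is continuous and strongly convex. Let $y$ be its unique minimizer. Let $\Phi'$ and $y'$ correspond to another convex combination $f'$. Strong convexity gives $\abs{y-y'}^2\leq4\sup_B\abs{\Phi-\Phi'}$. Approximating $h$ by polynomials and using (M2), we find for each $\varepsilon>0$ a constant $c_\varepsilon$ with
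\begin{align*}
 \sup_B\abs{\Phi-\Phi'}\leq\varepsilon+c_\varepsilon\norm{f-f'}.
\end{align*}
Thus $y$ depends only on $f$, and it does so uniformly continuously. Let $Rf\in P$ be obtained from $y$ by raising its first coordinate $y_1$ to $(y_1^2+1-\abs{y}^2)^{1/2}$. Then $R$ is uniformly continuous. Since $Rf\geq y$, the inequality~\eqref{eq:retraction} will follow from
\begin{align}\label{eq:jensen}
 \arcsin\ip{y}{z}\geq\sum_ip_i\arcsin\ip{x_i}{z}.
\end{align}

Put $\theta_i=\arccos\ip{x_i}{y}$ and $b=\sum_ip_i(\theta_i/\sin\theta_i)x_i$. The gradient of $\Phi$ at $y$ is $y/2-b$. Hence $y$ is the nearest point of $B$ to $2b$. As $b\geq0$, this means that $y=2b/\max\{1,2\abs{b}\}$. If $y=2b$, then~\eqref{eq:jensen} follows from $t\leq\arcsin t\leq2t$ on $[0,1]$. Otherwise, $y\in P$ and $b$ is a multiple of $y$. The vector $\sum_ip_i\log_yx_i$ is the component of $b$ orthogonal to $y$, and so it vanishes. Lemma~\ref{lem:subgradient} now gives $\sum_ip_id(x_i,z)\geq d(y,z)$ for $z\neq y$, and this is trivial for $z=y$. Thus~\eqref{eq:jensen} holds again.
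\end{proof}

\begin{theorem}\label{thm:transfer}
Let $(\rho,w)$ be a gauge and $\Psi$ a spherical model in a Banach space $X$. Then $X$ has an equivalent norm for which $\Diam(K)\leq\pi/4$ and some uniformly continuous $(\rho,w)$-vicinal mapping of $K$ into itself has no fixed point.
\end{theorem}

\begin{proof}
We first choose the norm. Put $S(f)=\sup_{z\in P}\abs{G_z(f)}$ for $f\in X$. By (M1), we have $S(\Psi x-\Psi y)=d(x,y)$. For $0<\varepsilon\leq1$, the formula
\begin{align*}
 \norm{f}_\varepsilon=\frac12\max\bigl\{S(f),\varepsilon\norm{f}\bigr\}
\end{align*}
defines an equivalent norm on $X$. By (M4) and Lemma~\ref{lem:resolvent}~(i), there is $L\geq1$, independent of $\varepsilon$, $f\in K$, and $x\in P$, such that
\begin{align*}
 s\mapsto k_s(x)\quad\textrm{and}\quad s\mapsto\norm{\Psi J_sx-f}_\varepsilon^2
\end{align*}
are $L$-Lipschitz. After multiplying $w$ by a constant, we may assume that both $w$ and its Lipschitz constant are at most $1/(8L)$ on $[0,\pi^2/16]$. Let $w_0$ be the minimum of $w$ on this interval, and fix $\varepsilon$ with
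\begin{align}\label{eq:epsilon}
 \varepsilon C\Bigl(1+\frac{16}{w_0}\Bigr)\leq1.
\end{align}
By (M3), the diameter of $\Psi(P)$, and hence that of $K$, is at most $\pi/4$ for $\norm{\,\cdot\,}_\varepsilon$.

We next define the mapping. Let $f\in K$ and $x=Rf$. The function
\begin{align*}
 s\mapsto k_s(x)\,w\bigl(\norm{\Psi J_sx-f}_\varepsilon^2\bigr)
\end{align*}
maps $[w_0,1/4]$ into itself and has Lipschitz constant at most $3/8$. It depends uniformly continuously on $f$, uniformly in $s$. Hence its unique fixed point $s(f)$ is uniformly continuous in $f$. Put
\begin{align*}
 Tf=\Psi J_{s(f)}Rf.
\end{align*}
Then $T$ is a uniformly continuous mapping of $K$ into itself, and
\begin{align}\label{eq:weight}
 \lambda_{s(f)}(Rf)=w\bigl(\norm{Tf-f}_\varepsilon^2\bigr).
\end{align}
If $Tf=f$ and $u=J_{s(f)}Rf$, then $f=\Psi u$. So~\eqref{eq:retraction} gives $Rf=u$, and $u$ is a fixed point of $J_{s(f)}$. This contradicts Lemma~\ref{lem:resolvent}. Thus $T$ has no fixed point.

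We finally verify~\eqref{eq:gauge}. Let $f,g\in K$ and put
\begin{align*}
 x=Rf,\quad y=Rg,\quad u=J_{s(f)}x,\quad v=J_{s(g)}y,\quad\lambda=\lambda_{s(f)}(x),\quad\mu=\lambda_{s(g)}(y).
\end{align*}
Define $Q$ by $(\lambda+\mu)Q=\lambda d(u,y)+\mu d(v,x)$. Lemma~\ref{lem:resolvent}~(iii) gives
\begin{align*}
 S(Tf-Tg)=d(u,v)\leq Q.
\end{align*}
The triangle inequality then yields $\mu d(u,x)+\lambda d(v,y)\leq2(\lambda+\mu)Q$. By Lemma~\ref{lem:resolvent}~(ii),
\begin{align*}
 \abs{u}_\infty^2+\abs{v}_\infty^2\leq\frac{4d(u,x)}{\lambda}+\frac{4d(v,y)}{\mu}\leq\frac{8(\lambda+\mu)}{\lambda\mu}Q\leq\frac{16}{w_0}Q.
\end{align*}
Hence $\varepsilon\norm{Tf-Tg}\leq Q$ by (M3) and~\eqref{eq:epsilon}, and so $2\norm{Tf-Tg}_\varepsilon\leq Q$. On the other hand,~\eqref{eq:retraction} gives $d(u,y)\leq2\norm{Tf-g}_\varepsilon$ and $d(v,x)\leq2\norm{Tg-f}_\varepsilon$. Therefore
\begin{align*}
 (\lambda+\mu)\norm{Tf-Tg}_\varepsilon\leq\lambda\norm{Tf-g}_\varepsilon+\mu\norm{Tg-f}_\varepsilon.
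\end{align*}
Since $\rho$ is convex and increasing, this inequality and~\eqref{eq:weight} imply~\eqref{eq:gauge}.
\end{proof}

\section{Results in spaces which are not superreflexive}\label{sec:main}

In this section, we construct spherical models from an arbitrary space which is not superreflexive. Both constructions rest on one decomposition of the function $\arcsin\ip{x}{z}$.

For $a\in\R$, let $\chi_a$ be the indicator function of $[0,a]$ if $a\geq0$, and minus that of $[a,0]$ if $a<0$. Then
\begin{align}\label{eq:chi}
 \norm{\chi_a-\chi_b}_{L^1}=\norm{\chi_a-\chi_b}_{L^2}^2=\abs{a-b},\qquad
 \int_\R\chi_a\chi_b=\frac{\abs{a}+\abs{b}-\abs{a-b}}{2}.
\end{align}
Let $\mathcal H$ be the Hilbert direct sum of the tensor powers $(\ell^2)^{\otimes m}$ for $m\in\N$. Fix linear isometries $\Gamma_1,\Gamma_2,\Gamma_3$ of $\ell^2$, $\ell^2\otimes\ell^2$, and $\mathcal H$, respectively, onto three independent spaces of centered Gaussian variables in $L^2(\Omega)$. We use the standard identity
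\begin{align}\label{eq:gauss}
 \abs{b}\,\E\bigl[\Gamma_ia\cdot\sgn\Gamma_ib\bigr]=\sqrt{2/\pi}\ip{a}{b}.
\end{align}
For $x,z\in P$, put
\begin{align*}
 \alpha_x=\Gamma_2(x\otimes x)\quad\textrm{and}\quad\kappa(x,z)=\E\int_\R\chi_{\alpha_x}\chi_{\alpha_z}.
\end{align*}
Each $\alpha_x$ is a standard Gaussian variable, and $\norm{\alpha_x-\alpha_z}_{L^2}=\sqrt2\sin d(x,z)$. Thus~\eqref{eq:chi} gives
\begin{align}\label{eq:kappa}
 \sqrt\pi\,\kappa(x,z)=\sqrt2-\sin d(x,z).
\end{align}

\begin{lemma}\label{lem:kernel}
There are mappings $H,H'\colon P\to\mathcal H$, bounded in norm by $2$, such that $H$ is $2$-Lipschitz, the $m$th component of $Hx$ is a fixed positive multiple of $x^{\otimes m}$, and
\begin{align*}
 \arcsin\ip{x}{z}=\sqrt\pi\ip{x}{z}\kappa(x,z)+\ip{Hx}{H'z}
\end{align*}
for all $x,z\in P$.
\end{lemma}

\begin{proof}
Write $\arcsin t+t\sqrt{1-t^2}-\sqrt2\,t=\sum_{m\geq1}b_mt^m$. The derivative of this function is $2\sqrt{1-t^2}-\sqrt2$. The nonconstant Taylor coefficients of $\sqrt{1-t^2}$ are nonpositive and add up to $-1$. Hence $\sum_mm\abs{b_m}=4-\sqrt2$. Put $c_m=\abs{b_m}+4^{-m}$, so that $\sum_mmc_m<4$, and define
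\begin{align*}
 Hx=\bigl(c_m^{1/2}x^{\otimes m}\bigr)_m\quad\textrm{and}\quad H'z=\bigl(b_mc_m^{-1/2}z^{\otimes m}\bigr)_m.
\end{align*}
Both have norm at most $2$. The Lipschitz bound follows from $\abs{x^{\otimes m}-y^{\otimes m}}^2\leq m\abs{x-y}^2$, and the identity follows from~\eqref{eq:kappa}.
\end{proof}

\begin{theorem}\label{thm:bochner}
If a Banach space $E$ is not superreflexive, then there is a spherical model in a separable reflexive subspace of $L^2(E)$.
\end{theorem}

\begin{proof}
Let $k\in\N$. For $n\in\N$, divide $[-n,n]$ into consecutive intervals $I_1,\dots,I_{2n^2}$ of length $1/n$. Let $[a]_k$ be the smallest endpoint nearest to $a\in\R$. We choose $n=n(k)$ so large that $\E\abs{\alpha-[\alpha]_k}\leq4^{-k}$ for a standard Gaussian variable $\alpha$. Take $e_j$ and $e_j^*$ for $j\leq2n^2$ from Lemma~\ref{lem:james}~(ii), let $E_k$ be the span of these $e_j$, and put
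\begin{align*}
 U_kh=\sum_j\Bigl(\int_{I_j}h\Bigr)e_j\quad\bigl(h\in L^1(\R)\bigr).
\end{align*}
Then $\norm{U_k}\leq1$, and $2e_i^*(U_kh)$ is the integral of $h$ over $\bigcup_{j\geq i}I_j$. Hence, for every endpoint $b$, there is $V_k(b)\in E^*$ with
\begin{align*}
 \norm{V_k(b)}\leq4\quad\textrm{and}\quad V_k(b)(U_kh)=\int_\R h\chi_b.
\end{align*}

Let $X_1$ be the $\ell^2$-sum of the spaces $L^2(E_k)$, let $X_2=\ell^2(L^2(\Omega\times\R))$, and put $X=X_1\oplus_2X_2\oplus_2\mathcal H$. This is an $\ell^2$-sum of separable reflexive spaces, each of which embeds isometrically in $L^2(E)$. Thus $X$ is separable and reflexive, and it embeds isometrically in $\ell^2(L^2(E))$, which is isometric to $L^2(E)$. Define $\Psi x=(\Psi_1x,\Psi_2x,Hx)$ by
\begin{align*}
 \Psi_1x=\bigl(x_kU_k\chi_{\alpha_x}\bigr)_k\quad\textrm{and}\quad\Psi_2x=\bigl(2^{-k}x_k\chi_{\alpha_x}\bigr)_k.
\end{align*}
Let $G_z$ be the functional on $X$ with the three components
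\begin{align*}
 \sqrt\pi\bigl(z_kV_k([\alpha_z]_k)\bigr)_k,\qquad
 \sqrt\pi\bigl(2^kz_k(\chi_{\alpha_z}-\chi_{[\alpha_z]_k})\bigr)_k,\qquad H'z.
\end{align*}
Their norms are at most $4\sqrt\pi$, $\sqrt\pi$, and $2$. The second component compensates exactly for the rounding in the first, so that
\begin{align*}
 G_z(\Psi x)=\sqrt\pi\sum_kx_kz_k\,\kappa(x,z)+\ip{Hx}{H'z}=\arcsin\ip{x}{z}.
\end{align*}
This proves (M1). The component $H$ gives (M2). Since $\Psi$ is bounded and $X$ is reflexive, (M5) holds.

By~\eqref{eq:chi}, we have
\begin{align*}
 \norm{\Psi_1x-\Psi_1y}&\leq\norm{\alpha_x-\alpha_y}_{L^2}+\abs{x-y}\leq3d(x,y),\\
 \norm{\Psi_2x-\Psi_2y}&\leq\abs{x}_\infty\Bigl(\frac13\E\abs{\alpha_x-\alpha_y}\Bigr)^{1/2}+\abs{x-y}
 \leq\abs{x}_\infty\sqrt{d(x,y)}+d(x,y).
\end{align*}
These estimates give (M3). Since $\Psi_1$ and $H$ are bounded and Lipschitz, it remains to check (M4) for the component $\Psi_2$. By~\eqref{eq:kappa}, the function
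\begin{align*}
 \ip{\Psi_2x}{\Psi_2z}=\kappa(x,z)\sum_k4^{-k}x_kz_k
\end{align*}
is Lipschitz on $P\times P$. Hence $\ip{\Psi_2x}{\Psi_2x}-2\ip{\Psi_2x}{f}$ is Lipschitz in $x$, uniformly for $f$ in the closed convex hull of $\Psi_2(P)$. This proves (M4).
\end{proof}

The space $L^2(E)$ need not be finitely representable in $E$. The next lemma provides a substitute which is. The norms of Lemma~\ref{lem:BS} were used for metric embeddings by Ostrovskii and Randrianantoanina~\cite{OR}.

\begin{lemma}\label{lem:operator}
If a Banach space $E$ is not superreflexive, then there are $p\in(1,\infty)$, a Banach space $Y$ finitely representable in $E$, and a bounded linear operator $\Lambda\colon L^p(L^1(\R))\to Y$ such that
\begin{align}\label{eq:lower}
 \Bigl\lvert\E\Bigl[\sigma\int_\R f\chi_b\Bigr]\Bigr\rvert\leq8\norm{\Lambda f}
\end{align}
for all $f\in L^p(L^1(\R))$ and all measurable $\sigma\colon\Omega\to[-1,1]$ and $b\colon\Omega\to\R$.
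\end{lemma}

\begin{proof}
If $E$ has no finite cotype, then Lemma~\ref{lem:MP} allows us to take the identity of $L^2(L^1(\R))$. Suppose that $E$ has cotype $q<\infty$. Put $p=2q$ and let $Z$ be as in Lemma~\ref{lem:BS}. For $a\in\R^N$, put
\begin{align*}
 \nu(a)=\norm{(a_1,-a_1,a_2,-a_2,\dots,a_N,-a_N)}_Z,
\end{align*}
and let $\varphi(k)$ be the value of $\nu$ at the sequence of $k$ ones. The norm $\nu$ does not change when zeros are inserted. It does not increase when a coordinate is replaced by zero, because we can merge $a_m$ with $-a_m$. We claim that
\begin{align}\label{eq:sandwich}
 \frac{1}{4N}\sum_{m=1}^N\abs{a_m}\leq\frac{\nu(a)}{\varphi(N)}\leq c_1\Bigl(\frac1N\sum_{m=1}^N\abs{a_m}^p\Bigr)^{1/p}
\end{align}
with $c_1$ independent of $N$.

Suppose first that $a\geq0$. Splitting a cyclic shift of $a$ into two pieces shows that its norm is at most $2\nu(a)$. Adding all $N$ cyclic shifts, we get $\varphi(N)\sum_ma_m\leq2N\nu(a)$. Next, apply~\eqref{eq:cotype} to $\lfloor N/k\rfloor$ disjoint blocks of $k$ ones. Every signed sum of these blocks has norm at most $2\varphi(N)$. Hence $\varphi(k)\leq c_2(k/N)^{1/q}\varphi(N)$ for $k\leq N$, with $c_2$ independent of $k$ and $N$. If $\sum_ma_m^p=N$, then at most $N\min\{1,t^{-p}\}$ coordinates of $a$ exceed $t$. Therefore
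\begin{align*}
 \nu(a)\leq\int_0^\infty\varphi\bigl(\#\{m:a_m>t\}\bigr)\,dt
 \leq c_2\varphi(N)\int_0^\infty\min\{1,t^{-2}\}\,dt=2c_2\varphi(N).
\end{align*}
For general $a$, we apply these two bounds to $a^+$ and $a^-$ and obtain~\eqref{eq:sandwich}.

Let $n\in\N$ and $N=2^n$. Divide $\Omega$ into intervals $\Omega_1,\dots,\Omega_N$ and $[-n,n]$ into consecutive intervals $I_1,\dots,I_l$, all of length $1/N$. For $f\in L^p(L^1(\R))$, put $f_{mj}=N\int_{\Omega_m}\int_{I_j}f$. Let $\varphi(N)\Lambda_nf\in Z$ be the concatenation of the $N$ rows
\begin{align*}
 \Bigl(f_{m1},\dots,f_{ml},-\sum_jf_{mj}\Bigr)\quad(m=1,\dots,N).
\end{align*}
Put $a_m=\sum_j\abs{f_{mj}}$. The matrix $(f_{mj})$ is a convex combination of matrices whose $m$th row has one entry $\pm a_m$ and zeros elsewhere. Thus~\eqref{eq:sandwich} and Jensen's inequality give
\begin{align*}
 \norm{\Lambda_nf}\leq\max_\pm\frac{\nu(\pm a_1,\dots,\pm a_N)}{\varphi(N)}\leq c_1\norm{f}.
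\end{align*}
So $\Lambda f=(\Lambda_nf)_n$ defines a bounded operator into an ultrapower $Y$ of $Z$ along a free ultrafilter on $\N$. The space $Y$ is finitely representable in $E$.

For an endpoint $t$ of the intervals $I_j$, let $s_m(t)$ be the sum of the $f_{mj}$ with $I_j$ to the left of $t$. Given endpoints $t_1,\dots,t_N$, we can merge the $m$th row into $(s_m(t_m),-s_m(t_m))$. By~\eqref{eq:sandwich},
\begin{align*}
 \frac1N\sum_m\abs{s_m(t_m)}\leq4\norm{\Lambda_nf}.
\end{align*}
Suppose that $\sigma$ and $b$ are dyadic step functions and that $b$ has dyadic rational values. For large $n$, they take constant values $\sigma_m$ and $t_m$ on $\Omega_m$, each $t_m$ is an endpoint, and
\begin{align*}
 \E\Bigl[\sigma\int_\R f\chi_b\Bigr]=\frac1N\sum_m\sigma_m\bigl(s_m(t_m)-s_m(0)\bigr).
\end{align*}
This proves~\eqref{eq:lower} for such $\sigma$ and $b$. The general case follows by almost everywhere approximation and dominated convergence.
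\end{proof}

\begin{theorem}\label{thm:fr}
If a Banach space $E$ is not superreflexive, then there is a spherical model in a Banach space finitely representable in $E$.
\end{theorem}

\begin{proof}
Take $p$, $Y$, and $\Lambda$ from Lemma~\ref{lem:operator}. For $x\in P$, put
\begin{align*}
 \psi_x=(\Gamma_1x)\chi_{\alpha_x}+(\Gamma_3Hx)\chi_1\quad\textrm{and}\quad\Psi x=\Lambda\psi_x.
\end{align*}
Almost everywhere on $\Omega$, we have
\begin{align*}
 \norm{\psi_x-\psi_y}_{L^1(\R)}\leq\abs{\Gamma_1(x-y)}\abs{\alpha_x}+\abs{\Gamma_1y}\abs{\alpha_x-\alpha_y}+\abs{\Gamma_3(Hx-Hy)}.
\end{align*}
Since all Gaussian moments are equivalent, $\Psi$ is Lipschitz and bounded. This gives (M3) and (M4). The Hilbert space $W=L^2(\R,(1+t^2)\,dt)$ embeds continuously in $L^1(\R)$, and $\norm{\chi_a}_W^2=\abs{a}+\abs{a}^3/3$. Hence $\{\psi_x\}$ is bounded in the reflexive space $L^p(W)$. The image under $\Lambda$ of a closed ball of this space is convex and weakly compact, and (M5) follows.

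For $z\in P$ and $\eta\in\mathcal H$, consider the linear functionals
\begin{align*}
 g_z(f)&=\frac{\pi}{\sqrt2}\,\E\Bigl[\sgn(\Gamma_1z)\int_\R f\chi_{\alpha_z}\Bigr],\\
 h_\eta(f)&=\sqrt{\frac\pi2}\,\abs{\eta}\,\E\Bigl[\sgn(\Gamma_3\eta)\int_\R f\chi_1\Bigr].
\end{align*}
By~\eqref{eq:lower} and the Hahn--Banach theorem, they are the compositions of $\Lambda$ with elements of $Y^*$ of norms at most $8\pi$ and $16\abs{\eta}$, respectively. When we evaluate them at $\psi_x$, the mixed terms vanish by independence. So~\eqref{eq:gauss} gives
\begin{align*}
 g_z(\psi_x)=\sqrt\pi\ip{x}{z}\kappa(x,z)\quad\textrm{and}\quad h_\eta(\psi_x)=\ip{Hx}{\eta}.
\end{align*}
By Lemma~\ref{lem:kernel}, the functionals $g_z+h_{H'z}$ yield (M1). Taking for $\eta$ a multiple of $z^{\otimes m}$, we obtain (M2).
\end{proof}

We can now prove the characterization. The stable weak fixed point property for $(\rho,w)$-vicinal mappings is defined as in Section~\ref{sec:intro}, with~\eqref{eq:gauge} in place of~\eqref{eq:vicinal}.

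\begin{theorem}\label{thm:main}
For every gauge $(\rho,w)$ and every Banach space $E$, the following are equivalent.
\begin{enumerate}
 \item[(i)] $E$ is superreflexive.
 \item[(ii)] $L^2(E)$ has the stable weak fixed point property for $(\rho,w)$-vicinal mappings.
 \item[(iii)] Every Banach space finitely representable in $E$ has the stable weak fixed point property for $(\rho,w)$-vicinal mappings.
\end{enumerate}
The equivalence remains true if only uniformly continuous mappings are considered in \textup{(ii)} and \textup{(iii)}.
\end{theorem}

\begin{proof}
If (i) holds, then all the spaces in (ii) and (iii) are superreflexive in every equivalent norm by Lemma~\ref{lem:james}. Thus Theorem~\ref{thm:super} applies. If (i) fails, then Theorem~\ref{thm:transfer}, combined with Theorems~\ref{thm:bochner} and~\ref{thm:fr}, gives uniformly continuous counterexamples to (ii) and (iii), respectively.
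\end{proof}

Applying the construction to the nonreflexive spaces of Pisier and Xu, we obtain the following.

\begin{corollary}\label{cor:type}
For every gauge $(\rho,w)$ and every $q>2$, there are a separable reflexive Banach space of type $2$ and cotype $q$, a nonempty closed convex subset $K$ with $\Diam(K)\leq\pi/4$, and a uniformly continuous $(\rho,w)$-vicinal mapping of $K$ into itself which has no fixed point.
\end{corollary}

\begin{proof}
There is a nonreflexive space $E$ of type $2$ and cotype $q$; see~\cite{PX} and~\cite[Chapter~12]{Pisier}. These two properties pass to $L^2(E)$, to its subspaces, and to equivalent norms. Now apply Theorems~\ref{thm:bochner} and~\ref{thm:transfer}.
\end{proof}

\begin{remark}
We cannot take $q=2$ in Corollary~\ref{cor:type}. Indeed, a space of type $2$ and cotype $2$ is isomorphic to a Hilbert space~\cite{Kwapien}, and then Theorem~\ref{thm:super} applies. On the set $K$ of the corollary, every firmly vicinal self-mapping has a fixed point by Theorem~\ref{thm:firm}, and so does every nonexpansive self-mapping by~\cite{OpenAI}.
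\end{remark}

\begin{remark}
The space $L^2(E)$ in Theorem~\ref{thm:main} cannot be replaced by $E$ itself. Weakly compact subsets of $\ell^1$ are compact, and Lemma~\ref{lem:basic}~(ii) and~(iii) give a fixed point on every nonempty compact set. Thus $\ell^1$ has the stable weak fixed point property for every gauge. We do not know an intrinsic description of the individual Banach spaces which have this property.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Alspach}
D. E. Alspach, \emph{A fixed point free nonexpansive map}, Proc. Amer. Math. Soc. \textbf{82} (1981), 423--424.

\bibitem{AK}
K. Aoyama and F. Kohsaka, \emph{Fixed point theorem for $\alpha$-nonexpansive mappings in Banach spaces}, Nonlinear Anal. \textbf{74} (2011), 4387--4391.

\bibitem{Bae}
J. S. Bae, \emph{Fixed point theorems of generalized nonexpansive maps}, J. Korean Math. Soc. \textbf{21} (1984), 233--248.

\bibitem{BW}
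A. Betiuk-Pilarska and A. Wi\'snicki, \emph{On the Suzuki nonexpansive-type mappings}, Ann. Funct. Anal. \textbf{4} (2013), no.~2, 72--86.

\bibitem{Bogin}
J. Bogin, \emph{A generalization of a fixed point theorem of Goebel, Kirk and Shimi}, Canad. Math. Bull. \textbf{19} (1976), 7--12.

\bibitem{BS1}
A. Brunel and L. Sucheston, \emph{On $J$-convexity and some ergodic super-properties of Banach spaces}, Trans. Amer. Math. Soc. \textbf{204} (1975), 79--90.

\bibitem{BS2}
A. Brunel and L. Sucheston, \emph{Equal signs additive sequences in Banach spaces}, J. Funct. Anal. \textbf{21} (1976), 286--304.

\bibitem{Day}
M. M. Day, \emph{Some more uniformly convex spaces}, Bull. Amer. Math. Soc. \textbf{47} (1941), 504--507.

\bibitem{DRT}
P. N. Dowling, B. Randrianantoanina, and B. Turett, \emph{The fixed point property via dual space properties}, J. Funct. Anal. \textbf{255} (2008), 768--775.

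\bibitem{DP}
D. van Dulst and A. J. Pach, \emph{On flatness and some ergodic super-properties of Banach spaces}, Indag. Math. \textbf{43} (1981), 153--164.

\bibitem{Enflo}
P. Enflo, \emph{Banach spaces which can be given an equivalent uniformly convex norm}, Israel J. Math. \textbf{13} (1972), 281--288.

\bibitem{Goebel}
K. Goebel, \emph{On the structure of minimal invariant sets for nonexpansive mappings}, Ann. Univ. Mariae Curie-Sk{\l}odowska Sect. A \textbf{29} (1975), 73--77.

\bibitem{James}
R. C. James, \emph{Some self-dual properties of normed linear spaces}, Symposium on Infinite-Dimensional Topology, Ann. of Math. Studies, vol.~69, Princeton Univ. Press, 1972, pp.~159--175.

\bibitem{KajK}
T. Kajimura and Y. Kimura, \emph{A vicinal mapping on geodesic spaces}, Proceedings of NACA-ICOTA2019, vol.~I, Yokohama Publishers, 2021.

\bibitem{Karcher}
H. Karcher, \emph{Riemannian center of mass and mollifier smoothing}, Comm. Pure Appl. Math. \textbf{30} (1977), 509--541.

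\bibitem{Karlovitz}
L. A. Karlovitz, \emph{Existence of fixed points of nonexpansive mappings in a space without normal structure}, Pacific J. Math. \textbf{66} (1976), 153--159.

\bibitem{KK}
Y. Kimura and F. Kohsaka, \emph{Spherical nonspreadingness of resolvents of convex functions in geodesic spaces}, J. Fixed Point Theory Appl. \textbf{18} (2016), 93--115.

\bibitem{Kirk}
W. A. Kirk, \emph{A fixed point theorem for mappings which do not increase distances}, Amer. Math. Monthly \textbf{72} (1965), 1004--1006.

\bibitem{Kohsaka}
F. Kohsaka, \emph{Existence and approximation of fixed points of vicinal mappings in geodesic spaces}, arXiv:1704.05704.

\bibitem{Kohsaka2}
F. Kohsaka, \emph{Fixed points of metrically nonspreading mappings in Hadamard spaces}, arXiv:1811.12698.

\bibitem{Kwapien}
S. Kwapie\'n, \emph{Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients}, Studia Math. \textbf{44} (1972), 583--595.

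\bibitem{Maurey}
B. Maurey, \emph{Points fixes des contractions de certains faiblement compacts de $L^1$}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp.~VIII, \'Ecole Polytech., Palaiseau, 1981.

\bibitem{MP}
B. Maurey and G. Pisier, \emph{S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach}, Studia Math. \textbf{58} (1976), 45--90.

\bibitem{OpenAI}
OpenAI, \emph{Fixed points of nonexpansive maps in reflexive Banach spaces}, preprint, September 2026, available at \texttt{github.com/openai/math}.

\bibitem{OR}
M. I. Ostrovskii and B. Randrianantoanina, \emph{A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces}, J. Funct. Anal. \textbf{273} (2017), 598--651.

\bibitem{Pisier}
G. Pisier, \emph{Martingales in Banach spaces}, Cambridge Studies in Advanced Mathematics, vol.~155, Cambridge Univ. Press, 2016.

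\bibitem{PX}
G. Pisier and Q. Xu, \emph{Random series in the real interpolation spaces between the spaces $v_p$}, Geometrical Aspects of Functional Analysis (1985/86), Lecture Notes in Math., vol.~1267, Springer, 1987, pp.~185--209.

\bibitem{Smyth}
M. A. Smyth, \emph{The fixed point problem for generalised nonexpansive maps}, Bull. Austral. Math. Soc. \textbf{55} (1997), 45--61.

\bibitem{Suzuki}
T. Suzuki, \emph{Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping}, Fixed Point Theory Appl. \textbf{2014} (2014), Article~47.

\end{thebibliography}

\end{document}
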